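\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cut}{cut}

\title[From Consensus Hopping to Semidefinite Programming]
{From Covariance-Adapted Consensus Hopping to Semidefinite Programming:
Polynomial-Time Guarantees for a Class of Symmetric Nonconvex Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On general nonconvex objectives, the known global guarantees for consensus-based optimization and for Consensus Hopping (MPPI) have a cost that is exponential in the dimension. We show that covariance adaptation gives Consensus Hopping a second global mechanism, of polynomial cost: from function values alone, the scheme solves a \textbf{semidefinite relaxation} of the problem.

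We consider continuous objectives of two-sided polynomial growth that are symmetric about an unknown point, and whose average under a Gaussian centered at that point is convex in the covariance. They can be nonsmooth, have exponentially many local minima, and be NP-hard to minimize. From any initial mean, with a wide initial Gaussian, a small inverse temperature and a large population, the finite-particle scheme minimizes this convex function up to $\eps$, with high probability and at polynomial cost. As a consequence its particles attain the fraction $1/3-\eps$ of the minimum of $\|x\|_4^4-x^\top Ax$, and the fraction $2/\pi-\eps$ of the minimum of $|x|^2-\|Bx\|_1$, for all normalized $A$ with zero diagonal and all normalized $B$. \textbf{No polynomial-time algorithm improves either constant} unless $\mathrm{NP}\subseteq\mathrm{BPP}$. On a Ginzburg--Landau energy the signs of the particles attain the \textbf{Goemans--Williamson ratio} for Max-Cut up to $\eps$. When the relaxation is exact and stable, the scheme finds Ising ground states and solves phase retrieval to any accuracy. The polynomials involved have very high degree.
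\end{abstract}

\maketitle

{\noindent\small\textbf{Keywords:} global optimization, consensus-based optimization, MPPI, evolution strategies, covariance adaptation, semidefinite programming}

\smallskip
{\noindent\small\textbf{AMS subject classifications:} 90C26, 90C56, 90C22, 68W25, 65C35}

\tableofcontents

\section{Introduction}

For some nonconvex problems it is known exactly how much can be achieved in polynomial time. Let $A$ be a symmetric matrix with zero diagonal and let $B$ be any matrix. One can efficiently attain one third of the (negative) minimum of the first function below, and the fraction $2/\pi$ of the minimum of the second:
\begin{equation}\label{eq:examples}
f(x)=\sum_{i=1}^dx_i^4-x^\top Ax,\qquad\qquad f(x)=|x|^2-\|Bx\|_1 .
\end{equation}
Any larger fraction is NP-hard to attain \cite{KNS,GRSW,Nesterov,BRS}. For Max-Cut the threshold is the constant $0.878\ldots$ of Goemans and Williamson \cite{GW}, assuming the Unique Games Conjecture \cite{KKMO,MOO}. The algorithms that reach these thresholds read the coefficients, set up a convex program over positive semidefinite matrices, solve it, and round the solution at random. In this paper we prove that a standard particle method, which only evaluates the objective, reaches the same thresholds.

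The method belongs to the family of consensus-based optimization (CBO) \cite{Pinnau,FKR}. Its simplest member is Consensus Hopping \cite{Riedl}, known in control as Model Predictive Path Integral (MPPI) \cite{MPPI}:
\begin{equation}\tag{CH$_N$}\label{eq:CH}
x_k^1,\dots,x_k^N\overset{\text{i.i.d.}}{\sim}\cN(m_k,\sigma^2I),\qquad
m_{k+1}=\frac{\sum_je^{-\alpha f(x_k^j)}x_k^j}{\sum_je^{-\alpha f(x_k^j)}} .
\end{equation}
Fornasier, Huang, Klemenc and Malaspina \cite{FHKM} derive this scheme from CBO with nonvanishing noise, through the intermediate Consensus Freezing scheme, and read it as an Evolution Strategy. For objectives with a unique global minimizer and for large $\alpha$, they prove that all three mean-field dynamics converge to a Gaussian centered near that minimizer. They set this against the common opinion that such methods are merely local. They name covariance adaptation, in the spirit of \cite{CBS,Burger}, as the next step, and they ask for further classes of objectives whose structure can be exploited.

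\subsection{Main challenges}

The results of \cite{FHKM} rest on the Laplace principle. To use it with finitely many particles, one needs some particle to fall near the global minimizer. The resulting bounds \cite{FHKM,Haug,FB} suffer from the curse of dimensionality. For example, the explicit sample size in \cite{FB} is of order $\eps^{-d}$ for accuracy $\eps$. This leaves open whether these methods do anything global \emph{within a polynomial budget}.

Better bounds are known when the objective splits into low-dimensional pieces \cite{BRV}, or when Gaussian smoothing makes it convex on a large region \cite{Yi}. For schemes with a full covariance matrix, the convergence theory mostly concerns quadratic or strongly convex objectives \cite{CBS,GK,KA}. Purpose-built Gaussian sampling methods have polynomial complexity on convex and star-convex functions \cite{LG,LV}. None of these structures is present in \eqref{eq:examples}. Convergence to a local minimizer, as in \cite{Gissler}, does not help either, because local minimizers can be arbitrarily poor (Remark \ref{rem:local}).

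There is a further obstacle. The functions \eqref{eq:examples} are even, so their minimizers come in pairs. The double-well example in \cite{FHKM} shows that the mean-field consensus point can then stay at the center of symmetry forever.

\subsection{Solution}

Once the covariance is adapted, this last obstacle becomes useful. We study the scheme
\begin{equation}\tag{CA-CH$_N$}\label{eq:CACH}
\begin{gathered}
x_k^1,\dots,x_k^N\overset{\text{i.i.d.}}{\sim}\cN(m_k,C_k),\qquad C_0=\sigma^2I,\\
m_{k+1}=\sum_{j=1}^Nw_k^jx_k^j,\qquad
C_{k+1}=\sum_{j=1}^Nw_k^j(x_k^j-m_{k+1})(x_k^j-m_{k+1})^\top,
\end{gathered}
\end{equation}
with either of the following weights.
\begin{itemize}
\item[(G)] \emph{Gibbs weights:} $w_k^j=e^{-\alpha f(x_k^j)}/\sum_ie^{-\alpha f(x_k^i)}$.
\item[(T)] \emph{Truncation of dithered values:} $N$ is even, and $w_k^j=2/N$ for the $N/2$ smallest of the numbers $f(x_k^j)+U_k^j/\alpha$, where the $U_k^j$ are independent and uniform on $[0,2]$. The other weights vanish.
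\end{itemize}
The scheme is not new. With (G) it is consensus-based sampling \cite{CBS} in optimization mode and without memory; a close relative is used in control \cite{SS}. With (T) it is the Gaussian cross-entropy method \cite{RK}, a rank-based Evolution Strategy, applied to noisy values.

Suppose that $f$ is symmetric about a point $x^\circ$, which the algorithm does not know. We call
\begin{equation}\label{eq:lift}
F(C)=\EE f(x^\circ+C^{1/2}Z),\qquad Z\sim\cN(0,I),\quad C\succeq0,
\end{equation}
the \emph{Gaussian lift} of $f$. For many multimodal objectives, including \eqref{eq:examples}, the lift is convex, and minimizing it amounts to solving the classical relaxation of the problem. We prove that the mean of \eqref{eq:CACH} stays near $x^\circ$ for a long time, and that during this time the covariance minimizes $F$. Drawing the particles then performs the random rounding.

Our results are as follows. They hold with high probability and from every initial mean $m_0$, provided that $\sigma$, $1/\alpha$ and $N$ are polynomially large. The cost is polynomial in the size of the problem, in $|m_0-x^\circ|$ and in $1/\eps$.
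\begin{enumerate}
\item If $f$ is continuous and symmetric, has two-sided polynomial growth, and has a convex lift, then after polynomially many iterations the particle average of $f$ is at most $\min F+\eps$ (Theorem \ref{thm:main}).
\item On the normalized problems \eqref{eq:examples}, and on the analogue of the first one for every exponent $q>2$, the particles attain the NP-hardness threshold up to $\eps$ (Theorem \ref{thm:optimal}).
\item On the Ginzburg--Landau energy of any graph with normalized nonnegative weights, with sufficiently deep wells, the signs of the particles attain the Goemans--Williamson ratio up to $\eps$ (Theorem \ref{thm:maxcut}).
\item For Ising energies and quadratic equations whose relaxation is exact, the scheme finds global minimizers, at a cost that is also polynomial in the stability constant of the relaxation (Theorems \ref{thm:ising} and \ref{thm:phase}).
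\end{enumerate}
We know of no earlier theorem that gives a consensus-based method or an Evolution Strategy the worst-case guarantee of a semidefinite relaxation.

\subsection{Methodological note}

All statements concern finitely many particles in discrete time. Our regime is the opposite of the Laplace regime, since $\alpha$ is small. The guarantees hold in a long but finite window of iterations, and they concern the particles: the weighted mean is still near $x^\circ$ during this window. To return a single point one takes the best particle, that is, one makes a last hop with $\alpha=\infty$.

The degrees of our polynomials are very large and we have not tried to reduce them. The theorems are statements about complexity and should not be read as tuning rules. We prove no lower bound for the isotropic scheme \eqref{eq:CH}, and we do not treat CMA-ES with its default parameters.

\subsection{Technical innovations and relevant advances}\label{sec:tech}

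The following formal computation explains the proof and is not used in it. Let $x^\circ=0$. As $N\to\infty$ and $\alpha\to0$, with time $t=k\alpha$, the scheme becomes the natural gradient flow \cite{IGO}
\[
\dot m=-C\,\EE\nabla f(X),\qquad \frac{d}{dt}C^{-1}=\EE\nabla^2f(X),\qquad X\sim\cN(m,C).
\]
At $m=0$ the second equation reads $\frac d{dt}C^{-1}=2\nabla F(C)$. This is mirror descent on $F$ with the barrier $-\log\det C$.

The difficulty is to stay near $m=0$. The matrix $\EE\nabla^2f(X)$ can have negative eigenvalues, and a Gr\"onwall estimate of the sampling errors would require exponentially many particles. However, the mean and the covariance are updated with the same weights, and therefore
\[
\frac d{dt}\big(C^{-1}m\big)=\big(\EE\nabla^2f(X)\big)m-\EE\nabla f(X).
\]
For even $f$ the right-hand side is of \emph{third} order in $m$. In the variable $C^{-1}m$, sampling errors thus add up without being amplified. Moreover $C_0^{-1}m_0=m_0/\sigma^2$ is small for any $m_0$ if the initial Gaussian is wide. A second observation is that convexity of $F$ bounds $\nabla F$ from above. This prevents a fast collapse of the covariance, and it lets us dispense with derivatives of $f$.

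Several ingredients are borrowed. The link between natural gradients and mirror descent is described in \cite{RM}. Our potential $\Psi$ below is the usual one for mirror descent \cite{NY}. An induction that keeps a Gaussian search distribution in a good region also appears in \cite{LG}. Reading a semidefinite solution as a Gaussian covariance is classical \cite{GW,BY}. The approximation constants, their optimality, and the conditions for exactness are due to the authors cited in Sections \ref{sec:hard} and \ref{sec:exact}. Our contribution is the proof that \eqref{eq:CACH} carries out these relaxations by itself.

\section{The Gaussian Lift of the Objective}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The Frobenius norm and scalar product of matrices and tensors are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. Throughout, $Z\sim\cN(0,I_d)$ and $\xi\sim\cN(0,1)$.

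\begin{assum}\label{ass}
There are $x^\circ\in\R^d$, $q\ge2$ and $L\ge2$ with the following properties.
\begin{description}
\item[A1] The function $f:\R^d\to\R$ is continuous, and for all $y\in\R^d$
\[
f(x^\circ+y)=f(x^\circ-y),\qquad L^{-1}|y|^q-L\le f(x^\circ+y)\le L(1+|y|^q).
\]
\item[A2] The lift $F$ in \eqref{eq:lift} is convex on the positive semidefinite cone.
\end{description}
\end{assum}

Condition A2 allows $f$ to be far from convex.

\begin{lemma}\label{lem:class}
Let $A$ be any symmetric matrix, let $a_1,\dots,a_\ell\in\R^d$, and let $\psi_i:[0,\infty)\to\R$ be continuous, convex and of polynomial growth. Then A2 holds for
\[
f(x^\circ+y)=y^\top Ay+\sum_{i=1}^\ell\psi_i\big((a_i\cdot y)^2\big).
\]
\end{lemma}
\begin{proof}
We have $F(C)=\langle A,C\rangle+\sum_i\EE\,\psi_i(\xi^2a_i^\top Ca_i)$, and $a_i^\top Ca_i$ is linear in $C$.
\end{proof}

The admissible profiles $\psi(s^2)$ include $|s|^p$ for $p\ge2$, the cusps $-|s|^p$ for $0<p\le1$, and the double wells $(s^2-1)^2$ and $(|s|-1)^2$.

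The scheme commutes with translations, so in all proofs we take $x^\circ=0$. By A1 and Jensen's inequality, $F$ is continuous and $F(C)\ge L^{-1}(\tr C)^{q/2}-L$. Hence $F$ has a minimizer $C_*\succeq0$, and $F_*:=F(C_*)$ satisfies $-L\le F_*\le F(0)\le L$. With $\cE(C):=F(C)-F_*$ we get
\begin{equation}\label{eq:trace}
(\tr C)^{q/2}\le L(\cE(C)+2L),\qquad \tr C_*\le2L^2 .
\end{equation}

We shall use the Hermite expansion in the following form. If $g$ is continuous and of polynomial growth, then $\varphi(\mu)=\EE g(\mu+Z)$ is smooth, and $\nabla^r\varphi(\mu)=\EE[g(\mu+Z)\mathrm{He}_r(Z)]$. Here $\mathrm{He}_r$ is the $r$-th Hermite tensor, so that $\mathrm{He}_1(z)=z$ and $\mathrm{He}_2(z)=zz^\top-I$. For every square-integrable $h(Z)$,
\begin{equation}\label{eq:bessel}
\sum_{r\ge0}\frac1{r!}\big\|\EE[h(Z)\mathrm{He}_r(Z)]\big\|_F^2=\EE h(Z)^2 .
\end{equation}

\begin{lemma}\label{lem:lift}
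Let Assumption \ref{ass} hold. There is $\kappa\ge1$, depending only on $q$, such that the following is true. For $C\succ0$ put
\[
D=D(C):=\kappa L^2(\cE(C)+3L),\qquad \varphi(\mu):=\EE f(C^{1/2}(\mu+Z)),\qquad H:=2C^{1/2}\nabla F(C)C^{1/2},
\]
and let $|\mu|\le1$. Then:
\begin{enumerate}
\item[(i)] $\|f(C^{1/2}(\mu+Z))+L\|_{L^4}\le D$.
\item[(ii)] $\|H\|_F\le\sqrt2D$, and
\[
|\varphi(\mu)-F(C)|\le D|\mu|^2,\quad |\nabla\varphi(\mu)-H\mu|\le D|\mu|^3,\quad \|\nabla^2\varphi(\mu)-H\|_F\le3D|\mu|^2 .
\]
\item[(iii)] For symmetric $W$ with $\|W\|_F\le\frac12$,
\[
F\big(C^{1/2}(I+W)C^{1/2}\big)\le F(C)+\tfrac12\langle H,W\rangle+3D\|W\|_F^2 .
\]
\item[(iv)] $\nabla F(C)\preceq DI$.
\item[(v)] If $\sigma\ge1$ and $D(C)\le2D(\sigma^2I)$, then $\tr C\le\kappa L^2d\sigma^2$ and $D(C)\le\kappa^2L^3d^{q/2}\sigma^q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X$ be any Gaussian vector with $\EE|X|^2\le1+2\tr C$. We have $0\le f(X)+L\le L(2+|X|^q)$, and the $L^{4q}$ norm of $|X|$ is at most a constant depending on $q$ times its $L^2$ norm. By \eqref{eq:trace}, for $\kappa$ large,
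\begin{equation}\label{eq:moment}
\|f(X)+L\|_{L^4}\le c_qL\big(1+(\tr C)^{q/2}\big)\le D .
\end{equation}
This contains (i).

For (iii), let $g(y)=f(C^{1/2}y)+L$. For $s\in[0,1]$ put
\[
\varphi_s(\mu)=\EE g\big((I+sW)^{1/2}(\mu+Z)\big),\qquad W_s=(I+sW)^{-1/2}W(I+sW)^{-1/2}.
\]
The density $p_s$ of $\cN(0,I+sW)$ satisfies $\partial_sp_s=\frac12\langle W,\nabla^2p_s\rangle$. Therefore
\[
\frac d{ds}\varphi_s(0)=\tfrac12\langle\nabla^2\varphi_s(0),W_s\rangle,\qquad
\frac{d^2}{ds^2}\varphi_s(0)=\tfrac14\langle\nabla^4\varphi_s(0),W_s\otimes W_s\rangle .
\]
Since $\varphi_s(0)=F(C^{1/2}(I+sW)C^{1/2})+L$, the first identity at $s=0$ gives $\nabla^2\varphi(0)=H$. By \eqref{eq:bessel} and \eqref{eq:moment} we have $\|\nabla^4\varphi_s(0)\|_F\le\sqrt{24}D$. Also $\|W_s\|_F\le2\|W\|_F$. The second derivative is thus at most $\sqrt{24}D\|W\|_F^2$, and (iii) follows.

For (ii), (i) and \eqref{eq:bessel} give $\|\nabla^2\varphi\|_F\le\sqrt2D$ and $\|\nabla^4\varphi\|_F\le\sqrt{24}D$ on the unit ball. As $\varphi$ is even, $\nabla\varphi(0)$ and $\nabla^3\varphi(0)$ vanish. Taylor's formula gives the three estimates.

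For (iv), let $|v|=1$. By convexity and \eqref{eq:moment},
\[
v^\top\nabla F(C)v\le F(C+vv^\top)-F(C)\le F(C+vv^\top)+L\le D .
\]

For (v), the hypothesis and A1 give $\cE(C)+3L\le2L(5+\EE|\sigma Z|^q)\le\kappa L(d\sigma^2)^{q/2}$ for $\kappa$ large. Both claims follow, the first by \eqref{eq:trace} and $q\ge2$.
\end{proof}

\section{Convergence of the Covariance-Adapted Scheme}

\begin{theorem}\label{thm:main}
For every $q\ge2$ there is $c=c(q)\ge2$ with the following property. Let $f$ satisfy Assumption \ref{ass}, let $\eps,\delta\in(0,1)$ and $R\ge1$, and let $|m_0-x^\circ|\le R$. Run \eqref{eq:CACH} with the weights (G) or (T), where
\begin{equation}\label{eq:parameters}
\sigma\ge\Big(\frac{dLR}{\eps\delta}\Big)^{c},\qquad 0<\alpha\le\sigma^{-q-4},\qquad N\ge\alpha^{-16}.
\end{equation}
Then the following holds with probability at least $1-\delta$. For all $1\le k\le\sigma^{1/4}/\alpha$ we have $C_k\succ0$ and
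\begin{equation}\label{eq:rate}
|C_k^{-1/2}(m_k-x^\circ)|\le\eps,\qquad F(C_k)-F_*\le\frac{4(L^2+d\log\sigma)}{k\alpha}+\frac\eps6 .
\end{equation}
For all $k$ with $\sigma^{1/8}\le k\alpha\le\sigma^{1/4}$,
\begin{equation}\label{eq:value}
F(C_k)\le F_*+\eps,\qquad \frac1N\sum_{j=1}^Nf(x_k^j)\le F_*+\eps .
\end{equation}
\end{theorem}

We first study a single iteration. The proof of the theorem is completed in Section \ref{sec:horizon}.

\subsection{One iteration of the particle scheme}

Fix a state $(m,C)$ with $C\succ0$, and let $D,\varphi,H$ be as in Lemma \ref{lem:lift}. Write the particles as $x^j=m+C^{1/2}z^j$ with independent standard Gaussian $z^j$, and put
\[
\mu=C^{-1/2}m,\qquad t=\alpha D,\qquad Y(z)=(z,\,zz^\top-I),\qquad (a,M)=\sum_jw^jY(z^j).
\]
Pairs are measured in the norm $|(a,M)|^2=|a|^2+\|M\|_F^2$. The next state is
\begin{equation}\label{eq:next}
m'=C^{1/2}(\mu+a),\qquad C'=C^{1/2}(I+W)C^{1/2},\qquad W=M-aa^\top .
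\end{equation}

\begin{lemma}\label{lem:sampling}
Suppose that $|\mu|\le1$ and $t\le1/25$. For either choice of weights, with probability at least $1-15d\alpha^{-2}N^{-1/4}$,
\begin{equation}\label{eq:good}
\big|(a,M)+\alpha\big(\nabla\varphi(\mu),\nabla^2\varphi(\mu)\big)\big|\le10t^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $p=d\alpha^{-2}N^{-1/4}$. We may assume $p\le1$, so that $d^2/(N\alpha^4)\le p$. Note also that $\alpha\le t$. Put $Y=Y(Z)$ and $u=\alpha(f(m+C^{1/2}Z)+L)\ge0$, and let $u^j$ be the value of $u$ at $z^j$. By Lemma \ref{lem:lift}(i), $\|u\|_{L^4}\le t$. Moreover
\[
\EE Y=0,\qquad \EE|Y|^2=d^2+2d\le3d^2,\qquad \EE[uY]=\alpha(\nabla\varphi(\mu),\nabla^2\varphi(\mu)).
\]
By \eqref{eq:bessel}, $|\EE[hY]|\le\sqrt2\|h\|_{L^2}$ for every function $h$ of $Z$. In particular $|\EE[uY]|\le\sqrt2t$.

\emph{Weights (G).} The pair $(a,M)$ is the quotient of $\frac1N\sum_je^{-u^j}Y(z^j)$ and $\frac1N\sum_je^{-u^j}$. By Chebyshev's inequality both are within $\alpha^2$ of their expectations, except with probability $4p$. Since $0\le e^{-u}-1+u\le u^2/2$, the numerator is then within $2t^2$ of $-\EE[uY]$, and the denominator lies in $[1-2t,1]$. The quotient is therefore within $4t^2+4t\cdot\sqrt2t\le10t^2$ of $-\EE[uY]$.

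\emph{Weights (T).} The particles are ranked by the scores $V^j=u^j+U^j$, which are almost surely distinct. Let $V=u+U$ be a generic score. For $\tau\in[1,2]$,
\[
2\,\PP(V\le\tau\mid Z)=(\tau-u)_+=\tau-u+(u-\tau)_+,\qquad 0\le(u-\tau)_+\le u^2/4 .
\]
The expectation of the left-hand side is at most $1$ for $\tau=1$ and at least $1$ for $\tau=1+t$. So we can fix $\tau\in[1,2]$ with $\PP(V\le\tau)=\frac12$, and then $|2\EE[\mathbf 1_{V\le\tau}Y]+\EE[uY]|\le t^2$. By Chebyshev's inequality, the sum $\frac2N\sum_j\mathbf 1_{V^j\le\tau}Y(z^j)$ is within $\alpha^2$ of its expectation, except with probability $12p$.

The set $\{j:V^j\le\tau\}$ and the set of selected indices are nested. They differ by $J$ elements, where $\EE J\le\sqrt N/2$. Hence this sum differs from $(a,M)$ by at most $\frac2N(J\sum_j|Y(z^j)|^2)^{1/2}$. By the Cauchy--Schwarz inequality this has expectation at most $3dN^{-1/4}$, so it is at most $\alpha^2$ except with probability $3p$. The total error is at most $3t^2$.
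\end{proof}

The next lemma is deterministic. Its first estimate is the approximate conservation law from Section \ref{sec:tech}. We use the potential
\[
\Psi(C)=\tr(C_*C^{-1})+\log\det C .
\]

\begin{lemma}\label{lem:step}
Suppose that $|\mu|\le b\le1/25$, that $t\le b^3$, and that \eqref{eq:good} holds. Then $C'\succ0$ and
\begin{align}
|C'^{-1}m'-C^{-1}m|&\le30\|C^{-1}\|^{1/2}\,tb^3,\label{eq:s1}\\
\|C'^{-1}\|&\le\|C^{-1}\|+t\big(2+4b^2\|C^{-1}\|\big),\label{eq:s2}\\
\Psi(C')-\Psi(C)&\le-2\alpha\,\cE(C)+4tb^2\big(2L^2\|C^{-1}\|+d\big),\label{eq:s3}\\
D(C')&\le D(C)\big(1+4\kappa L^2tb^2\big).\label{eq:s4}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:good}, $|(a,M)|\le\sqrt2t+10t^2$. Hence $|a|\le2t$ and $\|W\|_F\le\sqrt2t+14t^2\le2t$. In particular $C'\succ0$ and $\|(I+W)^{-1}\|\le2$. Lemma \ref{lem:lift}(ii) and $t\le b^3\le b^2/25$ give
\begin{equation}\label{eq:aW}
|a+\alpha H\mu|\le tb^3+10t^2\le11tb^3,\qquad \|W+\alpha H\|_F\le3tb^2+14t^2\le4tb^2 .
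\end{equation}
From $(I+W)^{-1}=I-W+W^2(I+W)^{-1}$ we also get
\begin{equation}\label{eq:inverse}
(I+W)^{-1}=I+\alpha H+\Xi,\qquad\|\Xi\|_F\le3tb^2+22t^2\le4tb^2 .
\end{equation}

By \eqref{eq:next},
\[
C'^{-1}m'-C^{-1}m=C^{-1/2}(I+W)^{-1}(a-W\mu).
\]
Now $a-W\mu=(a+\alpha H\mu)-(W+\alpha H)\mu$ has norm at most $15tb^3$ by \eqref{eq:aW}. This proves \eqref{eq:s1}.

By \eqref{eq:inverse}, $C'^{-1}=C^{-1}+2\alpha\nabla F(C)+C^{-1/2}\Xi C^{-1/2}$. This matrix is positive definite, so its norm is its largest eigenvalue. Lemma \ref{lem:lift}(iv) then gives \eqref{eq:s2}.

Let $Q=C^{-1/2}C_*C^{-1/2}\succeq0$, so that $\tr Q\le2L^2\|C^{-1}\|$ by \eqref{eq:trace}. Using $\log\det(I+W)\le\tr W$, \eqref{eq:aW} and \eqref{eq:inverse}, we obtain
\[
\Psi(C')-\Psi(C)\le\langle Q,\alpha H+\Xi\rangle+\tr W\le\alpha\langle H,Q-I\rangle+4tb^2(\tr Q+\sqrt d).
\]
By A2, $\langle H,Q-I\rangle=2\langle\nabla F(C),C_*-C\rangle\le-2\cE(C)$. This proves \eqref{eq:s3}.

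Finally, Lemma \ref{lem:lift}(ii)--(iii) and \eqref{eq:aW} give
\[
F(C')-F(C)\le-\tfrac\alpha2\|H\|_F^2+2\sqrt2\,Dtb^2+12Dt^2\le4Dtb^2 .
\]
Multiplying by $\kappa L^2$ yields \eqref{eq:s4}.
\end{proof}

\subsection{Bounds over a polynomial time horizon}\label{sec:horizon}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{Step 1: Constants.} Put
\[
\Gamma=\kappa L^2d,\qquad b=\frac{2R\sqrt\Gamma}\sigma,\qquad S=\sigma^{1/2},\qquad G=2L^2+2d\log\sigma,\qquad \bar K=\lfloor\sigma^{1/4}/\alpha\rfloor .
\]
If $c(q)$ is large enough, then
\begin{gather}
b^2S^2\le\frac{\eps^2}{1000\,\kappa L^3d},\qquad 120\sqrt\Gamma\,\sigma S^{3/2}b^2\le1,\qquad \kappa^2L^3d^{q/2}\le\sigma,\label{eq:c1}\\
G\le\frac{\eps\sigma^{1/8}}{12},\qquad 4\kappa L^3\sigma^{1/4}+1\le S,\qquad 4S\le\sigma^2.\label{eq:c2}
\end{gather}
Indeed, $b^2S^2=4R^2\Gamma/\sigma$ and $\sigma S^{3/2}b^2=4R^2\Gamma\sigma^{-1/4}$, while $\log\sigma\le16\sigma^{1/16}$. Each condition thus holds once a fixed positive power of $\sigma$ exceeds a polynomial in $dLR/(\eps\delta)\ge2$ that depends only on $q$. The first condition implies $b\le\min\{\eps,1/25\}$.

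\textbf{Step 2: Induction.} Write $\mu_k=C_k^{-1/2}m_k$, $D_k=D(C_k)$ and $t_k=\alpha D_k$. Let $I_k$ be the statement
\[
C_j\succ0,\quad\|C_j^{-1}\|\le4S,\quad t_j\le b^3,\quad|\mu_j|\le b\quad\text{for all }j\le k,\qquad\text{and}\qquad\sum_{j\le k}t_j\le S .
\]
By Lemma \ref{lem:lift}(v), \eqref{eq:parameters} and \eqref{eq:c1},
\begin{equation}\label{eq:ifD}
D_j\le2D_0\quad\Longrightarrow\quad\tr C_j\le\Gamma\sigma^2\ \text{ and }\ t_j\le\alpha\sigma^{q+1}\le\sigma^{-3}\le b^3 .
\end{equation}
Since $|\mu_0|\le R/\sigma$, the statement $I_0$ holds.

The statement $I_k$ is determined before the particles of iteration $k$ are drawn. By Lemma \ref{lem:sampling}, the probability that $I_k$ holds and \eqref{eq:good} fails at iteration $k$ is at most $15d\alpha^2$. We discard these events for $0\le k<\bar K$ and show that $I_k$ then implies $I_{k+1}$. Under $I_k$, Lemma \ref{lem:step} applies to the iterations $0,\dots,k$. In particular $C_{k+1}\succ0$.

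Summing \eqref{eq:s2} gives $\|C_{k+1}^{-1}\|\le1+S(2+16b^2S)\le4S$.

By \eqref{eq:s4},
\begin{equation}\label{eq:monotone}
D_{k+1}\le e^{\vartheta}D_j\quad\text{for all }j\le k,\qquad\text{where }\vartheta:=4\kappa L^2b^2S\le\frac{\eps}{250L}.
\end{equation}
Thus $D_{k+1}\le2D_0$, and \eqref{eq:ifD} gives $t_{k+1}\le b^3$ and $\|C_{k+1}\|\le\Gamma\sigma^2$.

Summing \eqref{eq:s1} gives $|C_{k+1}^{-1}m_{k+1}|\le R\sigma^{-2}+60S^{3/2}b^3$. By the definition of $b$ and \eqref{eq:c1},
\[
|\mu_{k+1}|\le\sqrt\Gamma\,\sigma\big(R\sigma^{-2}+60S^{3/2}b^3\big)\le\frac b2+\frac b2=b .
\]

We have $\Psi(C_0)\le2L^2+2d\log\sigma$ and $\Psi(C_{k+1})\ge-d\log(4S)\ge-2d\log\sigma$. The error terms in \eqref{eq:s3} add up to at most $4b^2S(8L^2S+d)\le1$. Summing \eqref{eq:s3} therefore gives
\begin{equation}\label{eq:regret}
\alpha\sum_{j\le k}\cE(C_j)\le G .
\end{equation}
By the definition of $D$, the bound $(k+1)\alpha\le\sigma^{1/4}$ and \eqref{eq:c2},
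\[
\sum_{j\le k+1}t_j\le\kappa L^2\big(G+3L\sigma^{1/4}\big)+1\le4\kappa L^3\sigma^{1/4}+1\le S .
\]
This proves $I_{k+1}$.

\textbf{Step 3: Conclusion.} Let $1\le k\le\bar K$. Then $|\mu_k|\le b\le\eps$. By \eqref{eq:regret} there is $j<k$ with $\cE(C_j)\le G/(k\alpha)$. By \eqref{eq:monotone}, $\cE(C_k)+3L\le e^\vartheta(\cE(C_j)+3L)$. Hence
\[
\cE(C_k)\le\frac{2G}{k\alpha}+6L\vartheta\le\frac{2G}{k\alpha}+\frac\eps6,
\]
which is \eqref{eq:rate}.

If also $k\alpha\ge\sigma^{1/8}$, then $\cE(C_k)\le\eps/3$ by \eqref{eq:c2}, and so $D_k\le4\kappa L^3$. Given the past, the values $f(x_k^j)$ are i.i.d. By Lemma \ref{lem:lift}(i)--(ii), their mean is at most $F(C_k)+D_kb^2\le F_*+2\eps/3$ and their variance is at most $D_k^2$. Their average exceeds $F_*+\eps$ with conditional probability at most $144\kappa^2L^6/(N\eps^2)$.

Since $N\ge\alpha^{-2}$, all discarded events together have probability at most
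\[
\bar K\alpha^2\big(15d+144\kappa^2L^6\eps^{-2}\big)\le\sigma^{-5}\big(15d+144\kappa^2L^6\eps^{-2}\big).
\]
This is at most $\delta$ if $c(q)$ is large.
\end{proof}

\begin{remark}
The rank-$\mu$ update of CMA-ES \cite{HMK} centers the new covariance at $m_k$ instead of $m_{k+1}$. This replaces $W$ by $M$ in \eqref{eq:next}. The proof treats $aa^\top$ as an error term, so Theorem \ref{thm:main} also holds with this centering.
\end{remark}

For the applications we fix the parameters once and for all. Given $\eta,\delta\in(0,1)$ and $|m_0-x^\circ|\le R$ with $R\ge1$, a \emph{run of accuracy $\eta$} is \eqref{eq:CACH} with either choice of weights and with
\[
\sigma=\Big(\frac{2dLR}{\eta\delta}\Big)^c,\qquad\alpha=\sigma^{-q-4},\qquad N=2\lceil\alpha^{-16}\rceil,
\]
stopped at iteration $K=\lceil\sigma^{1/8}/\alpha\rceil$. Its \emph{cost} is the number $N(K+1)$ of evaluations of $f$. This is polynomial in $dLR/(\eta\delta)$, with a degree that depends only on $q$.

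\begin{corollary}\label{cor:run}
Let Assumption \ref{ass} hold and let $\chi:\R^d\to[0,1]$ be measurable. With probability at least $1-\delta$, a run of accuracy $\eta$ satisfies $C_K\succ0$ and
\[
F(C_K)\le F_*+\eta,\qquad\frac1N\sum_jf(x_K^j)\le F_*+\eta,\qquad\Big|\frac1N\sum_j\chi(x_K^j)-\int\chi\,d\cN(x^\circ,C_K)\Big|\le2\eta .
\]
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} with $\eta$ and $\delta/2$. By \eqref{eq:rate} and Pinsker's inequality, $\cN(m_K,C_K)$ and $\cN(x^\circ,C_K)$ are at total variation distance at most $\eta$. The average of $\chi(x_K^j)$ deviates from its conditional mean by more than $\eta$ with probability at most $1/(4N\eta^2)\le\delta/2$.
\end{proof}

\section{Optimal Approximation of NP-Hard Problems}\label{sec:hard}

From now on $d\ge2$, $\eps,\delta\in(0,1)$, and the initial mean is any point with $|m_0|\le R$, where $R\ge1$.

\subsection{Two families of continuous problems}

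We use two published hardness results. In both, $\eps>0$ is any fixed number.
\begin{itemize}
\item[(H1)] For fixed $2<q<\infty$ and symmetric $A$ with zero diagonal, it is NP-hard to approximate $\max_{\|x\|_q\le1}x^\top Ax$ with ratio $(\EE|\xi|^q)^{-2/q}+\eps$ \cite{GRSW}.
\item[(H2)] It is NP-hard to approximate $\max_{|x|\le1}\|Bx\|_1^2=\max_{s\in\{\pm1\}^\ell}s^\top BB^\top s$ with ratio $2/\pi+\eps$ \cite{BRS}.
\end{itemize}

\begin{theorem}\label{thm:optimal}
Consider one of the following families.
\begin{enumerate}
\item[(a)] $f(x)=\|x\|_q^q-x^\top Ax$, where $q>2$ is fixed and $A$ is symmetric with zero diagonal and $\max|A_{ij}|=1$. Put $\varrho=(\EE|\xi|^q)^{-2/(q-2)}$, which equals $1/3$ for $q=4$.
\item[(b)] $f(x)=|x|^2-\|Bx\|_1$, where $B\in\R^{\ell\times d}$ and $\max|B_{ij}|=1$. Put $\varrho=2/\pi$.
\end{enumerate}
Then $\min f<0$. There is a run of \eqref{eq:CACH}, of cost polynomial in $d$, $R$, $1/\eps$, $1/\delta$, and $\ell$ in case (b), such that with probability at least $1-\delta$
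\[
\min_jf(x_K^j)\le\frac1N\sum_jf(x_K^j)\le(\varrho-\eps)\min f .
\]
Conversely, fix $\eps>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, on every instance and with probability at least $2/3$, a point with $f(x)\le(\varrho+\eps)\min f$. This holds even if the algorithm is given the matrix.
\end{theorem}
\begin{proof}
Lemma \ref{lem:class} gives A2, with $\psi(s)=s^{q/2}$ in (a) and $\psi(s)=-\sqrt s$ in (b). In (a) we have $d^{1-q/2}|x|^q\le\|x\|_q^q\le|x|^q$ and $|x^\top Ax|\le d|x|^2$. In (b) we have $\|Bx\|_1\le\ell\sqrt d|x|$. By Young's inequality, A1 holds with $x^\circ=0$ and a polynomial $L$, the exponent being $2$ in (b).

For $x\ne0$ define $r(x)=(x^\top Ax)_+/\|x\|_q^2$ and $\beta=q/(q-2)$ in (a). Define $r(x)=\|Bx\|_1^2/|x|^2$ and $\beta=1$ in (b). Minimizing along a ray gives
\begin{equation}\label{eq:ray}
\min_{s\ge0}f(sx)=-c_0\,r(x)^\beta,
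\end{equation}
where $c_0\in(0,1)$ depends only on $q$. Testing with $e_i\pm e_j$ in (a), and with $e_j$ in (b), shows that $\max r\ge1$. Thus $\min f\le-c_0$.

Let $x^*$ be a global minimizer and take $C=s^2x^*x^{*\top}$ with $s>0$. Then $F(C)=\EE f(s\xi x^*)$ equals
\[
s^q\,\EE|\xi|^q\,\|x^*\|_q^q-s^2x^{*\top}Ax^*\quad\text{in (a)},\qquad s^2|x^*|^2-s\sqrt{2/\pi}\,\|Bx^*\|_1\quad\text{in (b)}.
\]
For $s^2=\varrho$ both expressions equal $\varrho f(x^*)$. Hence $F_*\le\varrho\min f$. Corollary \ref{cor:run} with $\eta=c_0\eps$ proves the first claim.

If $f(x)\le(\varrho+\eps)\min f$, then $r(x)\ge(\varrho+\eps)^{1/\beta}\max r$ by \eqref{eq:ray}. The number $\varrho^{1/\beta}$ is the threshold in (H1) in case (a), and the threshold in (H2) in case (b). This proves the second claim.
\end{proof}

\begin{remark}\label{rem:local}
Local optimality gives no guarantee of this kind. Let $d$ be even and take $B=\frac12(I+\mathbf 1\mathbf 1^\top)$ in (b). If $s\in\{\pm1\}^d$ has zero sum, then $Bs=s/2$, and $f(x)=|x|^2-s\cdot x/2$ near $s/4$. This gives $\binom d{d/2}$ strict local minimizers of value $-d/16$. On the other hand, \eqref{eq:ray} with $x=\mathbf 1$ gives $\min f\le-d(d+1)^2/16$. These local minimizers attain at most the fraction $(d+1)^{-2}$ of the minimum.
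\end{remark}

\subsection{Ginzburg--Landau energies and Max-Cut}

Let $A$ be symmetric with $|A_{ij}|\le1$. The usual continuous model for minimizing the Ising energy $s^\top As$ over $s\in\{\pm1\}^d$ is
\begin{equation}\label{eq:GL}
f_\lambda(x)=x^\top Ax+\lambda\sum_{i=1}^d(x_i^2-1)^2,\qquad\lambda\ge1 .
\end{equation}
It satisfies A2 by Lemma \ref{lem:class}. Since $\sum_i(x_i^2-1)^2\ge|x|^4/(2d)-d$, it satisfies A1 with $q=4$ and with $L$ polynomial in $d$ and $\lambda$. Let
\[
\mathrm{SDP}(A)=\min\{\langle A,X\rangle:\ X\succeq0,\ X_{ii}=1\text{ for all }i\}\le\min_{s\in\{\pm1\}^d}s^\top As .
\]
For $C\succ0$ we write $\widehat C_{ij}=C_{ij}/\sqrt{C_{ii}C_{jj}}$ for the correlation matrix. We recall that for $x\sim\cN(0,C)$
\begin{equation}\label{eq:sheppard}
\PP(\sign x_i\ne\sign x_j)=\frac1\pi\arccos\widehat C_{ij}.
\end{equation}

\begin{lemma}\label{lem:sdp}
Let $\eta\in(0,1)$ and $\lambda=4d^6/\eta^2$, and let $F$ be the lift of $f_\lambda$. If $C\succ0$ and $F(C)\le F_*+\eta$, then $\langle A,\widehat C\rangle\le\mathrm{SDP}(A)+4\eta$.
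\end{lemma}
\begin{proof}
Put $X=3C$. Since $\EE\xi^4=3$,
\[
3F(C)-2\lambda d=\langle A,X\rangle+\lambda\sum_i(X_{ii}-1)^2 .
\]
Comparing with a solution of the semidefinite program, we see that the right-hand side is at most $\mathrm{SDP}(A)+3\eta\le2d^2$. Let $r=\max_i|X_{ii}-1|$. Then $|X_{ij}|\le1+r$, so $\lambda r^2\le d^2(3+r)$. As $\lambda>4d^2$, this forces $r<1$, and then $r\le2d/\sqrt\lambda=\eta/d^2$. Finally $|X_{ij}-\widehat C_{ij}|\le|\sqrt{X_{ii}X_{jj}}-1|\le r$, so that $\langle A,\widehat C\rangle\le\langle A,X\rangle+\eta$.
\end{proof}

\begin{theorem}\label{thm:maxcut}
Let $A$ be the weight matrix of a graph, with zero diagonal, $A_{ij}\ge0$ and $\max A_{ij}=1$. Put
\[
\cut(s)=\frac14\sum_{i,j}A_{ij}(1-s_is_j),\qquad\varrho_{GW}=\min_{-1\le y<1}\frac{2\arccos y}{\pi(1-y)}=0.878\ldots
\]
Let $\eta=\eps/3$ and $\lambda=4d^6/\eta^2$. A run of accuracy $\eta$ on $f_\lambda$ has cost polynomial in $d,R,1/\eps,1/\delta$. With probability at least $1-\delta$ it satisfies
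\[
\frac1N\sum_j\cut(\sign x_K^j)\ge(\varrho_{GW}-\eps)\max_{s\in\{\pm1\}^d}\cut(s).
\]
\end{theorem}
\begin{proof}
Let $\mathrm{MC}\ge1$ be the maximum cut. Apply Corollary \ref{cor:run} with $\chi(x)=\cut(\sign x)/\mathrm{MC}$. By \eqref{eq:sheppard} and Lemma \ref{lem:sdp}, as in \cite{GW},
\[
\mathrm{MC}\int\chi\,d\cN(0,C_K)\ge\frac{\varrho_{GW}}4\sum_{i,j}A_{ij}\big(1-(\widehat C_K)_{ij}\big)\ge\varrho_{GW}(\mathrm{MC}-\eta).
\]
The particle average of $\chi$ is therefore at least $\varrho_{GW}-3\eta$.
\end{proof}

Under the Unique Games Conjecture, every ratio larger than $\varrho_{GW}$ is NP-hard to attain \cite{KKMO,MOO}.

\section{Global Minimization for Exact Relaxations}\label{sec:exact}

If the relaxation has a stable solution of rank one, the particles line up along the line through a pair of global minimizers. We treat two classical cases.

\subsection{Ising ground states}

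The hypothesis below is the standard dual certificate for exact recovery in planted models; see \cite{Bandeira}.

\begin{theorem}\label{thm:ising}
Let $A$ be symmetric with $|A_{ij}|\le1$. Suppose that for some $s\in\{\pm1\}^d$ and $\gamma\in(0,1]$
\[
Q:=A-\operatorname{diag}\big(s_i(As)_i\big)_{i\le d}\succeq\gamma\big(I-ss^\top/d\big).
\]
Then $\pm s$ are the minimizers of the Ising energy. Let $\eta=\gamma\eps^2/(8d^3)$ and $\lambda=4d^6/\eta^2$. A run of accuracy $\eta$ on $f_\lambda$ has cost polynomial in $d,R,1/\gamma,1/\eps,1/\delta$. With probability at least $1-\delta$, at least $(1-\eps)N$ of its final particles satisfy $\sign x_K^j\in\{s,-s\}$.
\end{theorem}
\begin{proof}
For $X\succeq0$ with unit diagonal,
\[
\langle A,X\rangle-s^\top As=\langle Q,X\rangle\ge\frac\gamma d\sum_{i,j}(1-s_is_jX_{ij}),
\]
and every term of the sum is nonnegative. This proves the first claim and shows that $\mathrm{SDP}(A)=s^\top As$.

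Apply Corollary \ref{cor:run} with $\chi$ the indicator of $\{\sign x=\pm s\}$. By Lemma \ref{lem:sdp}, $1-s_1s_j(\widehat C_K)_{1j}\le4\eta d/\gamma$ for all $j$. We use \eqref{eq:sheppard}, the inequality $\frac1\pi\arccos y\le\sqrt{(1-y)/2}$, and a union bound over $j$. They give
\[
\int\chi\,d\cN(0,C_K)\ge1-d\sqrt{2\eta d/\gamma}=1-\eps/2 .
\]
Since $2\eta\le\eps/2$, the claim follows.
\end{proof}

\subsection{Systems of quadratic equations}

Let $a_1,\dots,a_\ell,x^*\in\R^d$ and $y_i=(a_i\cdot x^*)^2$. The phase retrieval objective is
\begin{equation}\label{eq:PR}
f(x)=\frac1\ell\sum_{i=1}^\ell\big((a_i\cdot x)^2-y_i\big)^2 .
\end{equation}
We assume that the PhaseLift relaxation \cite{CSV} is stable in the following sense: for some $\Lambda\ge2$,
\begin{equation}\label{eq:stable}
|a_i|\le\Lambda,\quad|x^*|\le\Lambda,\qquad\|X-x^*x^{*\top}\|_F\le\frac\Lambda\ell\sum_i|a_i^\top Xa_i-y_i|\quad\text{for all }X\succeq0 .
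\end{equation}

\begin{theorem}\label{thm:phase}
Assume \eqref{eq:stable}. There is a run of \eqref{eq:CACH} on \eqref{eq:PR}, of cost polynomial in $d,\Lambda,R,1/\eps,1/\delta$, whose best final particle $\hat x$ satisfies, with probability at least $1-\delta$,
\[
f(\hat x)\le\eps,\qquad\min\{|\hat x-x^*|,|\hat x+x^*|\}\le\eps .
\]
\end{theorem}
\begin{proof}
Let $\Delta(x)=\|xx^\top-x^*x^{*\top}\|_F$. The matrix inside the norm is the symmetric part of $(x-x^*)(x+x^*)^\top$. Together with \eqref{eq:stable}, this gives
\begin{equation}\label{eq:Delta}
\tfrac1{\sqrt2}|x-x^*||x+x^*|\le\Delta(x)\le|x-x^*||x+x^*|,\qquad\Lambda^{-2}\Delta(x)^2\le f(x)\le\Lambda^4\Delta(x)^2 .
\end{equation}
Since $\big||x|^2-|x^*|^2\big|\le\Delta(x)\le|x|^2+|x^*|^2$, A1 holds with $q=4$ and $L=2\Lambda^8$. The lift is the convex function
\[
F(C)=\frac1{3\ell}\sum_i(3a_i^\top Ca_i-y_i)^2+\frac2{3\ell}\sum_iy_i^2 .
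\]
It is minimized by $C_*=x^*x^{*\top}/3$. If $F(C)\le F_*+\eta$, then $\|C-C_*\|_F\le\Lambda\sqrt\eta$ by \eqref{eq:stable}. The Powers--St\o rmer inequality \cite{PS} bounds $\|C^{1/2}-C_*^{1/2}\|_F^2$ by the trace norm of $C-C_*$. Hence
\[
\EE|C^{1/2}Z-C_*^{1/2}Z|^2\le\Lambda\sqrt{d\eta}.
\]

Put $r=\eps^2/(9\Lambda^4)$. The vector $C_*^{1/2}Z$ has the law of $\xi x^*/\sqrt3$. This lies within $r$ of $x^*$ whenever $1-r/\Lambda\le\xi/\sqrt3\le1$, an event of probability at least $r/(8\Lambda)$. By Markov's inequality,
\[
\PP\big(|C^{1/2}Z-x^*|\le2r\big)\ge\frac r{8\Lambda}-\frac{\Lambda\sqrt{d\eta}}{r^2}.
\]
For $\eta=r^6/(256\,d\Lambda^4)$ the right-hand side equals $r/(16\Lambda)>2\eta$. Apply Corollary \ref{cor:run} with this $\eta$ and with $\chi$ the indicator of $\{|x-x^*|\le2r\}$. Then some final particle lies in this ball, where $\Delta\le6\Lambda r$. By \eqref{eq:Delta}, $f(\hat x)\le36\Lambda^6r^2\le\eps$ and $\Delta(\hat x)\le6\Lambda^4r$. Finally $\min_\pm|\hat x\pm x^*|^2\le\sqrt2\,\Delta(\hat x)\le\eps^2$.
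\end{proof}

\begin{remark}
Let the $a_i$ be independent standard Gaussian vectors, and let $\ell$ be at least a sufficiently large constant times $d$. Cand\`es and Li \cite{CL} prove that, with probability exponentially close to one in $\ell$, every positive semidefinite $\ell^1$ fit of perturbed data $y+w$ is within $O(\|w\|_1/\ell)$ of $x^*x^{*\top}$ in Frobenius norm. Taking $w_i=a_i^\top Xa_i-y_i$ gives the last inequality in \eqref{eq:stable} with an absolute constant.
\end{remark}

\begin{remark}
Condition \eqref{eq:stable} is compatible with exponentially many local minima. Take $x^*=\mathbf 1$ and the vectors $4e_i$ and $e_i-e_{i+1}$, so that
\[
\ell f(x)=256\sum_{i\le d}(x_i^2-1)^2+\sum_{i<d}(x_i-x_{i+1})^4 .
\]
Let $s\in\{\pm1\}^d$. On each face of the cube $s+[-\frac12,\frac12]^d$, the first sum has outward derivative at least $384$, and the second has derivative at most $216$ in absolute value. So each of these $2^d$ cubes contains a local minimizer.

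To check \eqref{eq:stable}, write $X\succeq0$ as the Gram matrix of vectors $v_i$, and let $\omega=\sum_i|a_i^\top Xa_i-y_i|$. Then $\big||v_i|^2-1\big|\le\omega$ and $|v_i-v_j|^2\le d\omega$, so $|X_{ij}-1|\le2d\omega$. Thus \eqref{eq:stable} holds with $\Lambda=4d^3$.
\end{remark}

\section{Conclusion and outlook}

We have studied symmetric objectives of polynomial growth with a convex Gaussian lift. On this class, covariance-adapted Consensus Hopping with a wide start and a small $\alpha$ solves a semidefinite relaxation at polynomial cost. On the families of Theorem \ref{thm:optimal} it attains the best worst-case ratio available to any efficient algorithm, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Covariance adaptation is usually motivated as a remedy for ill-conditioning. Our results show that it is also a mechanism of global search.

Several questions remain. The exponents in \eqref{eq:parameters} are surely far from the truth. Our conservation law uses that the mean and the covariance are updated at the same rate. This fails for the natural covariance-adapted form of Consensus Freezing, where the mean is slower, and for default CMA-ES, where it is faster. We also do not know whether rank-based weights work without dithering. Finally, we stop the scheme before its mean leaves the center of symmetry. It would be interesting to describe the later symmetry breaking, and the rounding procedure that it defines.

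\begin{thebibliography}{99}

\bibitem{Bandeira} A.~S. Bandeira, Random Laplacian matrices and convex relaxations, \emph{Found. Comput. Math.} 18 (2018).

\bibitem{BY} D.~Bertsimas and Y.~Ye, Semidefinite relaxations, multivariate normal distributions, and order statistics, in \emph{Handbook of Combinatorial Optimization}, Kluwer, 1998.

\bibitem{BRV} S.~Bonandin, K.~Riedl, and S.~Veneruso, Exploiting structure with anisotropic consensus-based optimization, arXiv:2607.10205.

\bibitem{BRS} J.~Bri\"et, O.~Regev, and R.~Saket, Tight hardness of the non-commutative Grothendieck problem, \emph{Theory Comput.} 13 (2017).

\bibitem{Burger} M.~Burger, M.~Erbar, F.~Hoffmann, D.~Matthes, and A.~Schlichting, Covariance-modulated optimal transport and gradient flows, \emph{Arch. Ration. Mech. Anal.} 249 (2025).

\bibitem{CL} E.~J. Cand\`es and X.~Li, Solving quadratic equations via PhaseLift when there are about as many equations as unknowns, \emph{Found. Comput. Math.} 14 (2014).

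\bibitem{CSV} E.~J. Cand\`es, T.~Strohmer, and V.~Voroninski, PhaseLift: exact and stable signal recovery from magnitude measurements via convex programming, \emph{Comm. Pure Appl. Math.} 66 (2013).

\bibitem{CBS} J.~A. Carrillo, F.~Hoffmann, A.~M. Stuart, and U.~Vaes, Consensus-based sampling, \emph{Stud. Appl. Math.} 148 (2022).

\bibitem{FB} C.~Fiedler and G.~Borghi, Semi-global convergence and finite-sample error bounds for Model Predictive Path Integral control, arXiv:2611.26406.

\bibitem{FHKM} M.~Fornasier, H.~Huang, J.~Klemenc, and G.~Malaspina, From consensus-based optimization to evolution strategies: proof of global convergence, arXiv:2602.11677.

\bibitem{FKR} M.~Fornasier, T.~Klock, and K.~Riedl, Consensus-based optimization methods converge globally, \emph{SIAM J. Optim.} 34 (2024).

\bibitem{Gissler} A.~Gissler, Linear convergence of evolution strategies to local minima by coupling with quadratic models, arXiv:2611.32263.

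\bibitem{GK} T.~Glasmachers and O.~Krause, Convergence analysis of the Hessian Estimation Evolution Strategy, arXiv:2009.02732.

\bibitem{GW} M.~X. Goemans and D.~P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, \emph{J. ACM} 42 (1995).

\bibitem{GRSW} V.~Guruswami, P.~Raghavendra, R.~Saket, and Y.~Wu, Bypassing UGC from some optimal geometric inapproximability results, \emph{ACM Trans. Algorithms} 12 (2016).

\bibitem{HMK} N.~Hansen, S.~D. M\"uller, and P.~Koumoutsakos, Reducing the time complexity of the derandomized evolution strategy with covariance matrix adaptation (CMA-ES), \emph{Evol. Comput.} 11 (2003).

\bibitem{Haug} K.~Haug, Quantitative mean-field limits for recent variants of consensus-based optimization, arXiv:2610.02901.

\bibitem{KKMO} S.~Khot, G.~Kindler, E.~Mossel, and R.~O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, \emph{SIAM J. Comput.} 37 (2007).

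\bibitem{KA} R.~Kimura and Y.~Akimoto, Beyond IGO-flow: toward convergence analysis of IGO in continuous spaces, arXiv:2606.17523.

\bibitem{KNS} G.~Kindler, A.~Naor, and G.~Schechtman, The UGC hardness threshold of the $L_p$ Grothendieck problem, \emph{Math. Oper. Res.} 35 (2010).

\bibitem{LG} T.~Lattimore and A.~Gy\"orgy, A second-order method for stochastic bandit convex optimisation, arXiv:2302.05371.

\bibitem{LV} J.~C.~H. Lee and P.~Valiant, Optimizing star-convex functions, arXiv:1511.04466.

\bibitem{MOO} E.~Mossel, R.~O'Donnell, and K.~Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, \emph{Ann. of Math.} 171 (2010).

\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{Nesterov} Yu.~Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, \emph{Optim. Methods Softw.} 9 (1998).

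\bibitem{IGO} Y.~Ollivier, L.~Arnold, A.~Auger, and N.~Hansen, Information-geometric optimization algorithms: a unifying picture via invariance principles, \emph{J. Mach. Learn. Res.} 18 (2017).

\bibitem{Pinnau} R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin, A consensus-based model for global optimization and its mean-field limit, \emph{Math. Models Methods Appl. Sci.} 27 (2017).

\bibitem{PS} R.~T. Powers and E.~St\o rmer, Free states of the canonical anticommutation relations, \emph{Comm. Math. Phys.} 16 (1970).

\bibitem{RM} G.~Raskutti and S.~Mukherjee, The information geometry of mirror descent, \emph{IEEE Trans. Inform. Theory} 61 (2015).

\bibitem{Riedl} K.~Riedl, T.~Klock, C.~Geldhauser, and M.~Fornasier, Gradient is all you need?, arXiv:2306.09778.

\bibitem{RK} R.~Y. Rubinstein and D.~P. Kroese, \emph{The Cross-Entropy Method}, Springer, 2004.

\bibitem{SS} F.~Stulp and O.~Sigaud, Path integral policy improvement with covariance matrix adaptation, in \emph{Proc. ICML}, 2012.

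\bibitem{MPPI} G.~Williams, A.~Aldrich, and E.~A. Theodorou, Model predictive path integral control: from theory to parallel computation, \emph{J. Guid. Control Dyn.} 40 (2017).

\bibitem{Yi} Z.~Yi, C.~Pan, G.~Shi, and G.~Qu, Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing, arXiv:2605.16520.

\end{thebibliography}
\end{document}
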